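\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Saddle points of risk-sensitive average cost games]{Stationary and Markov Saddle Points of Zero-Sum Continuous-Time Games with Risk-Sensitive Average Cost under Lyapunov Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum continuous-time Markov games on a countable state space with the risk-sensitive average cost criterion. The action sets are compact, the transition and cost rates are continuous and may be unbounded, and the chain is irreducible and non-explosive under stationary strategies. We assume a Lyapunov inequality, uniform in the actions, whose rate is below the principal eigenvalue of the Hamilton--Jacobi--Isaacs (HJI) operator. We prove that a Markov saddle point exists, and that a stationary pair is a saddle point if and only if it is a mini-max selector of the HJI equation and certain twisted chains do not explode. An example shows that the last condition cannot be omitted, and that a theorem of Ghosh, Golui, Pal and Pradhan on stationary saddle points fails as stated for unbounded costs. We also show that the normalized finite-horizon values converge exponentially fast. When there is a second Lyapunov function of faster growth, the non-explosion condition is automatic, and we characterize all Markov saddle points.
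\end{abstract}

\maketitle

\section{INTRODUCTION}

Queues, populations and epidemics are often modelled by continuous-time Markov decision processes (CTMDPs) whose rates grow with the state. If two controllers with opposite interests act on such a system, one obtains a zero-sum stochastic game in the sense of \cite{Sh}. The risk-sensitive average criterion measures the growth rate of the expected exponential of the accumulated cost. It therefore gives weight to rare and expensive trajectories, and its optimality equation is a nonlinear eigenvalue problem. For the control problem with unbounded rates see \cite{BP}, \cite{GH}. Zero-sum games in discrete time are treated in \cite{BG}, \cite{BR}, \cite{GGPP2}, and algorithms for finite models are given in \cite{CGGZ}. In continuous time, \cite{GKP} deals with bounded rates and \cite{ZGX} with unbounded rates on a finite horizon.

The closest work is that of Ghosh, Golui, Pal and Pradhan \cite{GGPP}. They assume a nonnegative cost, irreducibility, a blanket stability condition that dominates the cost, continuity of the Lyapunov drift, and a state from which every other state is reached in one jump. Their main result states that the game has a value and that its stationary saddle points are exactly the mini-max selectors of the HJI equation.

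In this article the cost may be unbounded in both directions, and neither the one-jump condition nor continuity of the drift is needed. Stability is replaced by a weaker Lyapunov inequality (Assumption \ref{A2}), which allows transient chains. Under this inequality, together with continuity of the rates, irreducibility and non-explosion (Assumption \ref{A1}), we prove the following.
\begin{enumerate}
\item[(a)] The HJI equation has a unique normalized principal eigenfunction $\psi$, and the eigenvalue $\rho$ is the value. There is a saddle point in which the minimizer is stationary and the maximizer is Markov (Theorems \ref{T:eigen} and \ref{T:value}).
\item[(b)] A stationary pair is a saddle point if and only if it is a mini-max selector and, under the maximizer's strategy, the chain twisted by $\psi$ is non-explosive against every stationary reply (Theorem \ref{T:stat}).
\item[(c)] Suppose there is also a Lyapunov function of faster growth (Assumption \ref{A3}). Then a Markov strategy is optimal if and only if the time average of its discrepancy in the HJI equation tends to zero at each state, along one common sequence of horizons in the case of the maximizer (Theorem \ref{T:markov}).
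\item[(d)] The value of the game with horizon $T$, multiplied by $e^{-\rho T}$, converges exponentially fast in a weighted norm to a positive multiple of $\psi$ (Theorem \ref{T:finite}).
\end{enumerate}

The non-explosion condition in (b) is a real restriction. Example \ref{E2} satisfies all the assumptions of \cite{GGPP}, yet its only mini-max selector is not optimal and it has no stationary saddle point. Thus \cite[Theorem 3.2]{GGPP}, as stated in the arXiv version, is false for unbounded costs, and ``Markov'' cannot be replaced by ``stationary'' in (a). The failure is confined to a borderline case. The hypotheses of \cite{GGPP} always imply those of (a), (b) and (d). They imply those of (c) if the cost is bounded, or if it is multiplied by any factor in $(0,1)$. In these cases (c) recovers the characterization in \cite{GGPP} and extends it from stationary to Markov strategies. Optimality is always meant against all history-dependent strategies, but we do not characterize optimal strategies outside the Markov class.

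Several of our tools have known origins. The approximation by Dirichlet eigenproblems and the touching argument follow \cite{ABS}, \cite{BP}, \cite{GGPP}. The definition of $\rho$ is modelled on \cite{BNV}, and twisted chains are standard in multiplicative ergodic theory \cite{BM}. The two conditions in (b) play the roles of the thrifty and equalizing conditions of \cite{DS}, and Example \ref{E2} uses the classical device of a reward that it always pays to postpone. Averaged discrepancies were used for risk-neutral control in \cite{M}. For linear semigroups, conditions like Assumption \ref{A2} and estimates like (d) appear in \cite{BCGM}, \cite{CV}. Our proof of (d) is a nonlinear argument of Harris type; compare \cite{HM}, \cite{SOS}. For one controller, convergence of risk-sensitive value iteration is studied in \cite{AB}, \cite{BoM}, and geometric rates for finite models in \cite{APS}. To our knowledge, (b), (c) and the counterexample are new, as is (d) for games with unbounded rates.

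Section 2 sets up the model and solves the HJI equation. Section 3 contains the results on optimal strategies and finite-horizon values. Section 4 presents a population model and the counterexample.

\section{The game model}

The game is specified by
\[
\{S,\ (A(i),B(i),\,i\in S),\ q(\cdot|i,a,b),\ c(i,a,b)\},
\]
whose elements are as follows.
\begin{itemize}
\item $S=\{0,1,2,\dots\}$ is the state space.
\item The nonempty compact metric spaces $A(i)$ and $B(i)$ are the action sets of players 1 and 2 at $i$.
\item The transition rates satisfy $q(j|i,a,b)\ge0$ for $j\ne i$, and
$q(i,a,b):=-q(i|i,a,b)=\sum_{j\ne i}q(j|i,a,b)<\infty$.
\item The real number $c(i,a,b)$ is the rate at which player 2 pays player 1.
\end{itemize}
We extend $q$ and $c$ by integration to mixed actions $\mu\in P(A(i))$ and $\nu\in P(B(i))$.

Let $\{\xi_t\}$ be the canonical jump process. A strategy of player 1 is a predictable process $\pi^1(t)$ with values in $P(A(\xi_{t-}))$. It is \emph{Markov} if it is a Borel function $\pi^1(t,\xi_{t-})$, and \emph{stationary} if this function does not depend on $t$. The same terms apply to player 2. The three classes of strategies of player $k$ are denoted by $\Pi^k\supset\Pi^m_k\supset\Pi^s_k$. An initial state $i$ and a pair of strategies determine the law of the process up to its explosion time \cite{KR}, and $E_i^{\pi^1,\pi^2}$ is the corresponding expectation. Explosion is ruled out in Lemma \ref{L:Z}. Put
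\[
Y_t=\exp\int_0^t c(\xi_s,\pi^1(s),\pi^2(s))\,ds,\qquad
J(i,\pi^1,\pi^2)=\limsup_{T\to\infty}\frac1T\ln E_i^{\pi^1,\pi^2}[Y_T].
\]

\begin{definition}
The game has value $J^*$ if, for all $i\in S$,
\[
\sup_{\pi^1\in\Pi^1}\inf_{\pi^2\in\Pi^2}J(i,\pi^1,\pi^2)=\inf_{\pi^2\in\Pi^2}\sup_{\pi^1\in\Pi^1}J(i,\pi^1,\pi^2)=J^*(i).
\]
Then $\pi^1$ is \emph{optimal} if $\inf_{\pi^2\in\Pi^2}J(\cdot,\pi^1,\pi^2)=J^*$, and $\pi^2$ is \emph{optimal} if $\sup_{\pi^1\in\Pi^1}J(\cdot,\pi^1,\pi^2)=J^*$. A \emph{saddle point} is a pair of optimal strategies.
\end{definition}

We use the following notation.
\begin{itemize}
\item $D_n=\{0,\dots,n\}$, and $\tau_n$ is the first exit time from $D_n$.
\item $I_F$ is the indicator of $F\subset S$, and $I_j=I_{\{j\}}$. A function $f$ is \emph{norm-like} if $f(i)\to\infty$ as $i\to\infty$.
\item $L^\infty_V$ is the space of functions with $\|f\|_V:=\sup_S|f|/V<\infty$.
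\item $Q^{\mu,\nu}f(i)=\sum_jf(j)q(j|i,\mu,\nu)$ and $\cL^{\mu,\nu}f(i)=Q^{\mu,\nu}f(i)+c(i,\mu,\nu)f(i)$. For $f\ge0$ the value $+\infty$ is allowed.
\item An inequality in which $Q$ or $\cL$ has no superscript is asserted for \emph{all} admissible actions.
\end{itemize}
The HJI operator and its principal eigenvalue are
\begin{gather}
Hf(i)=\inf_{\nu\in P(B(i))}\sup_{\mu\in P(A(i))}\cL^{\mu,\nu}f(i),\nonumber\\
\rho=\inf\{\lambda\in\mathbb R: Hf\le\lambda f\text{ for some }f:S\to(0,\infty)\}.\label{rho}
\end{gather}

\begin{assumption}\label{A1}
For all $i,j\in S$, the functions $q(j|i,\cdot,\cdot)$ and $c(i,\cdot,\cdot)$ are continuous. Under every pair of stationary strategies the chain is irreducible and non-explosive.
\end{assumption}

\begin{assumption}\label{A2}
There are a function $V\ge1$, a finite set $K\ni0$, and constants $C>0$ and $\alpha<\rho$ such that
\begin{equation}\label{drift}
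\cL V\le\alpha V+CI_K .
\end{equation}
\end{assumption}

We always have $\rho\ge\min_{a,b}[c(0,a,b)-q(0,a,b)]$, and (\ref{drift}) gives $\rho\le\alpha+C$. So $\rho$ is finite. We set $\delta=(\rho-\alpha)/2$. Among our theorems, only Theorem \ref{T:markov} uses the next condition.

\begin{assumption}\label{A3}
There are $U\ge1$ and $C_U\ge0$ such that $\cL U\le C_UU$ and $U/V$ is norm-like.
\end{assumption}

The following properties hold under Assumption \ref{A1}, the first two whenever the terms are defined.
\begin{enumerate}
\item[(H1)] $H$ is positively homogeneous, and
\[
Hf+\inf_{a,b}\cL^{a,b}g\le H(f+g)\le Hf+\sup_{a,b}\cL^{a,b}g.
\]
\item[(H2)] If $f\le g$ and $f(i)=g(i)$, then $\cL f(i)\le\cL g(i)$ and $Hf(i)\le Hg(i)$.
\item[(H3)] For $f\ge0$ the infimum defining $Hf(i)$ is attained. If $0\le f_n\to f$ pointwise, then $Hf\le\liminf_nHf_n$.
\item[(H4)] If $f\ge0$ and $\cL^{a,b}f(i)$ is bounded in $(a,b)$, then $Hf(i)=\sup_\mu\inf_\nu\cL^{\mu,\nu}f(i)$. This supremum is attained if $\cL^{a,b}f(i)$ is continuous, for instance if $f$ has finite support.
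\end{enumerate}
The first two are immediate. For $f\ge0$, the function $(\mu,\nu)\mapsto\cL^{\mu,\nu}f(i)$ is the increasing limit of the continuous functions $\cL^{\mu,\nu}(fI_{D_m})(i)$, $m\ge i$, and so is lower semicontinuous. This gives the first part of (H3) and, by Fan's minimax theorem \cite{Fan}, also (H4). For the rest of (H3), pass to a subsequence that realizes the lower limit at $i$ and along which minimizers $\nu_n$ converge to some $\nu$. Then, for all $\mu$ and $m\ge i$,
\[
\cL^{\mu,\nu}(fI_{D_m})(i)=\lim_n\cL^{\mu,\nu_n}(f_nI_{D_m})(i)\le\liminf_nHf_n(i).
\]

Optimizers depending on time will be chosen Borel measurable. This is possible because a jointly lower semicontinuous function has a Borel minimizer over a compact metric space \cite[Proposition 7.33]{BS}. We also use two facts about an uncontrolled chain with generator $G$. By Reuter's criterion \cite[Chapter 2]{An}, it is non-explosive if and only if $Gz=z$ has no bounded solution $z\ge0$ other than $0$. Secondly,
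\begin{equation}\label{explode}
\text{if }\inf_Sg>0\text{ and }Gg\le-\lambda g\text{ with }\lambda>0,\text{ then the chain explodes}.
\end{equation}
Otherwise Dynkin's formula and Fatou's lemma would give $\inf_Sg\le e^{-\lambda t}g(i)$ for all $t$.

The first lemma is a controlled version of a result of \cite{Sp}.

\begin{lemma}\label{L:Z}
Suppose Assumption \ref{A1} holds. Then there is a norm-like $Z\ge1$ with $QZ\le Z$, and the process is non-explosive under all strategies.
\end{lemma}

\begin{proof}
For $z:S\to[0,1]$ put
\[
\Phi z(i)=\max_{a,b}\frac{\sum_{j\ne i}z(j)q(j|i,a,b)}{1+q(i,a,b)}.
\]
By Dini's theorem the series converges uniformly in $(a,b)$ and $z$. The contraction principle gives a unique $z_n$ with $z_n=\Phi z_n$ on $D_n$ and $z_n=1$ elsewhere. It satisfies $Qz_n\le z_n$ on $S$. Since $\Phi$ is monotone, $z_n$ decreases to some $z$, and $z=\Phi z$. Maximizing actions define a stationary pair whose generator $G$ satisfies $Gz=z$. Hence $z=0$.

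Choose $n_k\ge k$ with $z_{n_k}\le2^{-k}$ on $D_k$. Then $Z=1+\sum_kz_{n_k}$ is finite and norm-like, and $QZ\le Z$. By Dynkin's formula, the probability of $\{\tau_n\le T\}$ is at most $e^TZ(i)/\inf_{j>n}Z(j)$ under any strategies, and this tends to $0$.
\end{proof}

For positive $f,g$ and $s\in(0,1)$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\frac{\cL(f^sg^{1-s})}{f^sg^{1-s}}\le s\frac{\cL f}{f}+(1-s)\frac{\cL g}{g}.
\end{equation}
We use it to compare our assumptions with those of \cite{GGPP}. The latter imply Assumption \ref{A1}, and include one of the conditions (a), (b) below.

\begin{proposition}\label{P:compare}
Suppose Assumption \ref{A1} holds, $c\ge0$, and $QV_0\le CI_K-\ell V_0$ for some $V_0\ge1$, $\ell\ge0$, $C>0$ and finite $K$. Put $\bar c(i)=\max_{a,b}c(i,a,b)$.
\begin{enumerate}
\item[(a)] If $\ell$ is a constant larger than $\sup\bar c$, then Assumptions \ref{A2} and \ref{A3} hold.
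\item[(b)] If $\ell-\bar c$ is norm-like, then Assumption \ref{A2} holds. If $s\ell-\bar c$ is norm-like for some $s\in(0,1)$, then Assumptions \ref{A2} and \ref{A3} both hold.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\ell-\bar c$ is norm-like, then $V=V_0$ satisfies (\ref{drift}) for any $\alpha$, after enlarging $K$ and $C$. In the other cases take $V=V_0^s$ and $U=V_0^sZ^{1-s}$, where in (a) we choose $s\in(0,1)$ with $s\ell>\sup\bar c$. By (\ref{amgm}),
\[
\cL V/V\le\bar c-s\ell+CI_K,\qquad \cL U/U\le\bar c-s\ell+CI_K+1 .
\]
This proves (b). It proves (a), with $\alpha=\sup\bar c-s\ell<0$, once we know that $\rho\ge0$. If $\rho<0$, then by (H3) and $c\ge0$ some stationary pair has a generator $G$ with $Gf\le\lambda f$, where $f>0$ and $\lambda<0$. For small $\eps>0$ the function $g=f+\eps V_0$ satisfies $Gg\le-\min\{|\lambda|/2,\ell\}g$. By (\ref{explode}) this contradicts non-explosion.
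\end{proof}

The next lemma takes the place of the one-jump condition. A similar ordering of the states is used for finite models in \cite{APS}.

\begin{lemma}\label{L:ladder}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $j\in S$ and let $F_0\subset S$ be finite. There are a finite set $F\supset F_0\cup\{j\}$ and constants $M\ge1$, $\kappa_0>0$ such that the following hold for all $\lambda\le\rho+1$, with $\chi$ and $z$ independent of $\lambda$.
\begin{enumerate}
\item[(i)] If $f\ge0$, then $(\cL-\lambda)f\ge-Mf$ on $F$. If also $\inf_{a,b}\cL^{a,b}f\le\lambda f$ on $F$, then $f\ge\kappa_0f(j)$ on $F$.
\item[(ii)] There is $\chi$, positive on $F$ and zero elsewhere, with $(\cL-\lambda)\chi\ge M\chi-2MI_j$.
\item[(iii)] There is a smooth family $z(s)$, $0\le s\le1$, of functions vanishing off $F$, with $z(0)=I_j$, $z(s)>0$ on $F$ for $s>0$, and $\dot z\le(\cL-\lambda)z$.
\end{enumerate}
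\end{lemma}

\begin{proof}
Call a list of distinct states $j=j_0,j_1,\dots,j_m$ admissible if, for some $\kappa\in(0,1]$,
\[
\sum_{l<k}q(j_l|j_k,a,b)\ge\kappa\qquad\text{for all }1\le k\le m\text{ and all }(a,b).
\]
Concatenating admissible lists and deleting later repetitions gives an admissible list. Let $S_0$ be the union of all admissible lists, and let $i\notin S_0$. For each finite $F'\subset S_0$, the compact set of pairs $(a,b)$ with $\sum_{l\in F'}q(l|i,a,b)=0$ is nonempty, since otherwise $i$ could be appended to a list containing $F'$. By compactness, some pair $(a,b)$ has zero rate from $i$ into $S_0$. Thus $S\setminus S_0$ is closed under a stationary pair, and irreducibility gives $S_0=S$.

Let $F$ be an admissible list containing $F_0$, and let $M\ge1$ bound $q(i,a,b)-c(i,a,b)+\rho+1$ from above on $F$. For $f\ge0$,
\[
(\cL-\lambda)f(j_k)\ge\kappa\min_{l<k}f(j_l)-Mf(j_k),
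\]
where the minimum is read as $0$ for $k=0$. Induction gives (i) with $\kappa_0=(\kappa/M)^m$. For (ii) and (iii) substitute $\chi(j_k)=(\kappa/2M)^k$ and $z(s,j_k)=e^{-Ms}(\kappa s)^k/k!$, both nonincreasing in $k$. Off $F$ the inequalities are trivial.
\end{proof}

With unbounded rates, lower bounds from Dynkin's formula need a growth condition that upper bounds do not. We write $\cL_t$ for the operator with the mixed actions played at time $t$.

\begin{lemma}\label{L:dynkin}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and write $E=E_i^{\pi^1,\pi^2}$. Let $f\ge0$ and $h$ be functions on $[s,T]\times S$, with $f$ Lipschitz in time at each state and $h$ bounded and measurable.
\begin{enumerate}
\item[(i)] If $(\partial_t+\cL_t)f(t,\xi_t)\le h(t,\xi_t)$ for a.e.\ $t$, almost surely, then
\[
E[Y_Tf(T,\xi_T)]\le E[Y_sf(s,\xi_s)]+\int_s^TE[Y_th(t,\xi_t)]\,dt .
\]
\item[(ii)] The same holds with both inequalities reversed if $\sup_tf(t,j)/U(j)\to0$ as $j\to\infty$ for some $U\ge1$ with $\cL U\le C_UU$, $C_U\ge0$. In particular it holds if $f$ vanishes outside a finite set of states.
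\end{enumerate}
\end{lemma}

\begin{proof}
The rates are bounded on $D_n$, so Dynkin's formula applies on $\{s<\tau_n\}$ between the times $s$ and $T\wedge\tau_n$. For (i), apply it to $fI_{D_n}$, which vanishes at the exit state and by (H2) satisfies the same inequality on $D_n$. As $n\to\infty$, the two terms involving $f$ converge monotonically. The case $h=0$, $f=e^{-(\alpha+C)t}V$ gives $E[Y_t]\le e^{(\alpha+C)t}V(i)$, so dominated convergence applies to the integral.

For (ii), apply the formula to $f$ itself. Applied to $U$, it gives $E[Y_{T\wedge\tau_n}U(\xi_{T\wedge\tau_n})]\le e^{C_UT}U(i)$. Hence the exit term is at most $e^{C_UT}U(i)\sup_{t,\,j>n}f(t,j)/U(j)$, which tends to $0$. For the last statement take $U=V$.
\end{proof}

We now solve the Dirichlet eigenproblems.

\begin{lemma}\label{L:dirichlet}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For all large $n$ there are $\rho_n\in\mathbb R$ and $\psi_n\ge0$, vanishing off $D_n$, with $\psi_n(0)=1$ and
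\[
H\psi_n=\rho_n\psi_n\quad\text{on }D_n .
\]
Moreover $\rho_n\uparrow\rho$ and $\sup_n\|\psi_n\|_V<\infty$.
\end{lemma}

\begin{proof}
Let $\rho_n$ be the infimum of those $\lambda$ for which $Hf\le\lambda f$ on $D_n$ for some $f$ that is positive on $D_n$ and zero elsewhere. It is finite, and (H2) gives $\rho_n\le\rho_{n+1}\le\rho$. Choose such a function $f_n$ for $\lambda=\rho_n+1/n$, with $f_n(0)=1$. Lemma \ref{L:ladder}(i), used with $j=0$ and with $j=i$, bounds $f_n(i)$ away from $0$ and $\infty$ for large $n$. By (H3), a pointwise limit point $f>0$ satisfies $Hf\le(\lim\rho_n)f$. Thus $\rho_n\uparrow\rho$.

Let $N$ bound $q(i,a,b)-c(i,a,b)$ from above on $D_n$, and let $0<\eps\le1$. Apply Brouwer's theorem to the map that sends a probability vector $f$ on $D_n$ to the normalization of $(Hf+Nf+\eps)I_{D_n}$. We obtain a positive probability vector $f_\eps$ with $Hf_\eps+\eps=\lambda_\eps f_\eps$ on $D_n$. Then $\lambda_\eps\ge\rho_n$, and summing over $D_n$ shows that $\lambda_\eps$ is bounded. A limit point as $\eps\to0$ gives $\psi_n\ge0$, $\psi_n\ne0$, with $H\psi_n=\lambda'\psi_n$ on $D_n$ and $\lambda'\ge\rho_n$. If $(\lambda,f)$ is as in the definition of $\rho_n$, then (H2) at a maximum point of $\psi_n/f$ gives $\lambda'\le\lambda$. Hence $\lambda'=\rho_n$.

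Let $n$ be so large that $\rho_n>\alpha$, and let $t=\max\psi_n/V$ be attained at $i$. By (H2),
\[
\rho_n\psi_n(i)\le tHV(i)\le\alpha\psi_n(i)+tCI_K(i),
\]
so $i\in K$. By Lemma \ref{L:ladder}(i), for large $n$ we have $\psi_n(0)\ge\kappa_1\max_K\psi_n\ge\kappa_1t$, with $\kappa_1>0$ independent of $n$. It remains to divide by $\psi_n(0)$.
\end{proof}

From now on we multiply $V$ and $C$ by a constant so that $\psi_n\le V$ for all large $n$.

\begin{thm}\label{T:eigen}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Then $\psi_n$ converges pointwise to a function $\psi$ with $0<\psi\le V$ and $\psi(0)=1$, and
\begin{equation}\label{HJI}
\rho\psi(i)=\inf_\nu\sup_\mu\cL^{\mu,\nu}\psi(i)=\sup_\mu\inf_\nu\cL^{\mu,\nu}\psi(i),\qquad i\in S.
\end{equation}
Every $f:S\to[0,\infty)$ with $Hf\le\rho f$ is a constant multiple of $\psi$.
\end{thm}

\begin{proof}
Let $\psi$ be a pointwise limit point of $\{\psi_n\}$. Then $\psi\le V$ and $\psi(0)=1$. Also $H\psi\le\rho\psi$ by (H3), and $\psi>0$ by Lemma \ref{L:ladder}(i).

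We claim that $0<g\le V$ and $Hg\le\rho g$ imply $Hg=\rho g$. Suppose the inequality is strict at $j$, and take $\chi$ from Lemma \ref{L:ladder}(ii) with $F_0=K$. For small $\eps>0$ we have $g-\eps\chi>0$ and, by (H1), $(H-\rho)(g-\eps\chi)\le-\eps M\chi$. For small $\beta>0$, the function $g'=g-\eps\chi+\beta V$ then satisfies
\[
(H-\rho)g'\le-\eps M\chi+\beta CI_K-2\delta\beta V\le-\frac{2\delta\beta}{1+\beta}\,g'.
\]
This contradicts (\ref{rho}). The claim and (H4) give (\ref{HJI}).

Now let $f\ge0$ be nonzero with $Hf\le\rho f$. By Lemma \ref{L:ladder}(i) it is positive, and we may assume $f(0)=1$. Put $g=\min\{f,\psi\}$. By (H2) and the claim, $Hg=\rho g$. Hence (H1) gives
\[
\inf_{a,b}\cL^{a,b}(f-g)\le Hf-Hg\le\rho(f-g).
\]
Since $(f-g)(0)=0$, Lemma \ref{L:ladder}(i) yields $f=g$. In the same way $\psi=g$. This proves uniqueness, and hence the convergence of the whole sequence.
\end{proof}

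\section{Existence of risk-sensitive average optimal strategies}

A strategy $\sigma^1\in\Pi^s_1$ is a \emph{maximizing selector} if $\inf_\nu\cL^{\sigma^1(i),\nu}\psi(i)=\rho\psi(i)$ for all $i$. A strategy $\sigma^2\in\Pi^s_2$ is a \emph{minimizing selector} if $\sup_\mu\cL^{\mu,\sigma^2(i)}\psi(i)=\rho\psi(i)$ for all $i$. Such a pair is a \emph{mini-max selector}. Minimizing selectors exist by (H3).

Let $f>0$, $\lambda\ge\alpha$ and $f_\eps=f+\eps V$. By (\ref{drift}),
\begin{equation}\label{lift}
\cL^{\mu,\nu}f(i)\le\lambda f(i)\quad\Longrightarrow\quad
\cL^{\mu,\nu}f_\eps(i)\le\Big(\lambda+\frac{\eps C}{\min_Kf}\Big)f_\eps(i).
\end{equation}
We first show that a saddle point exists.

\begin{thm}\label{T:value}
Suppose Assumptions \ref{A1} and \ref{A2} hold. There is $\pi^{*1}\in\Pi^m_1$ such that, for every minimizing selector $\sigma^2$ and every $i\in S$,
\[
\lim_{T\to\infty}\frac1T\ln\inf_{\pi^2\in\Pi^2}E_i^{\pi^{*1},\pi^2}[Y_T]=\rho=
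\lim_{T\to\infty}\frac1T\ln\sup_{\pi^1\in\Pi^1}E_i^{\pi^1,\sigma^2}[Y_T].
\]
In particular $J^*\equiv\rho$, and $(\pi^{*1},\sigma^2)$ is a saddle point.
\end{thm}

\begin{proof}
The infimum does not exceed the supremum, so it suffices to bound the former from below and the latter from above. By (\ref{lift}) and Lemma \ref{L:dynkin}(i),
\[
\eps E_i^{\pi^1,\sigma^2}[Y_T]\le(\psi+\eps V)(i)\exp\{(\rho+\eps C/\min_K\psi)T\}
\]
for all $\pi^1$ and $\eps>0$. This gives the upper bound.

Since $\psi_n\to\psi>0$, we can choose $n_1<n_2<\cdots$ with $\psi_{n_{k+1}}>0$ on $D_{n_k}$. Put $g_k=\psi_{n_k}/\max\psi_{n_k}$, so that $g_{k+1}\ge\eps_kg_k$ for some $\eps_k\in(0,1]$. By (H4) there is $\sigma_k\in\Pi^s_1$ with $\cL^{\sigma_k,b}g_k\ge\rho_{n_k}g_k$ on $S$ for all $b$. Choose $1=t_1<t_2<\cdots$ with $t_k\ge k+k\sum_{l<k}|\ln\eps_l|$. Let $\pi^{*1}$ play $\sigma_1$ on $[0,1]$ and $\sigma_k$ on $(t_k,t_{k+1}]$, and put $\lambda(t)=\rho_{n_k}$ on the latter interval.

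By Lemmas \ref{L:ladder}(iii) and \ref{L:dynkin}(ii), $E_i^{\pi^{*1},\pi^2}[Y_1g_1(\xi_1)]\ge\beta_i>0$, with $\beta_i$ independent of $\pi^2$. Applying Lemma \ref{L:dynkin}(ii) on successive intervals, we get for $T\in(t_k,t_{k+1}]$
\[
E_i^{\pi^{*1},\pi^2}[Y_T]\ge E_i^{\pi^{*1},\pi^2}[Y_Tg_k(\xi_T)]\ge\beta_i\,e^{-T/k}\exp\int_1^T\lambda(t)\,dt .
\]
Since $\lambda(t)\to\rho$, the lower bound follows.
\end{proof}

Next we determine the stationary saddle points. The \emph{twisted chain} of a stationary pair $(\sigma^1,\sigma^2)$ is the minimal Markov chain with jump rates
\[
\tilde q(j|i)=q(j|i,\sigma^1(i),\sigma^2(i))\,\psi(j)/\psi(i),\qquad j\ne i.
\]
These rates are summable in $j$ because $\psi\le V$. Let $\tilde Q$ be its generator, and put $d=(\cL^{\sigma^1,\sigma^2}\psi)/\psi-\rho$. For $h\ge0$, a direct computation gives
\begin{equation}\label{twist}
(\cL^{\sigma^1,\sigma^2}-\rho)(\psi h)=\psi\,(\tilde Qh+dh).
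\end{equation}

\begin{thm}\label{T:stat}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] $\sigma^2\in\Pi^s_2$ is optimal if and only if it is a minimizing selector.
\item[(ii)] $\sigma^1\in\Pi^s_1$ is optimal if and only if it is a maximizing selector and the twisted chain of $(\sigma^1,\sigma^2)$ is non-explosive for every $\sigma^2\in\Pi^s_2$. It is enough to check this for nonrandomized $\sigma^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Fixing a stationary strategy $\sigma$ of one player produces a game in which that player has a single action at each state. This game satisfies Assumption \ref{A1} and (\ref{drift}). Write $H^\sigma$ and $\rho^\sigma$ for its operator and principal eigenvalue. If $\rho^\sigma>\alpha$, then Theorems \ref{T:eigen} and \ref{T:value} apply to it.

(i) Sufficiency is part of Theorem \ref{T:value}. Let $\sigma^2$ be optimal. Since $H^{\sigma^2}\ge H$, we have $\rho^{\sigma^2}\ge\rho>\alpha$. So $\rho^{\sigma^2}=\sup_{\pi^1}J(i,\pi^1,\sigma^2)=\rho$. The normalized eigenfunction $\varphi$ of $H^{\sigma^2}$ satisfies $H\varphi\le H^{\sigma^2}\varphi=\rho\varphi$. Hence $\varphi=\psi$, and $\sigma^2$ is a minimizing selector.

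(ii) Since $H^{\sigma^1}\le H$, we have $\rho^{\sigma^1}\le\rho$. We show that both sides of the equivalence fail if $\rho^{\sigma^1}<\rho$, and that both hold if $\rho^{\sigma^1}=\rho$.

Let $\rho^{\sigma^1}<\rho$. By lower semicontinuity there are $f>0$, $\lambda\in(\alpha,\rho)$ and a nonrandomized $\sigma^2$ with $\cL^{\sigma^1,\sigma^2}f\le\lambda f$. By (\ref{lift}), after increasing $\lambda$ slightly we may assume $f\ge\eps V$ for some $\eps>0$. Lemma \ref{L:dynkin}(i) gives $J(i,\sigma^1,\sigma^2)\le\lambda<\rho$, so $\sigma^1$ is not optimal. If $\sigma^1$ is a maximizing selector, then $d\ge0$. In that case (\ref{twist}) shows that $g=f/\psi\ge\eps$ satisfies $\tilde Qg\le-(\rho-\lambda)g$, and the twisted chain explodes by (\ref{explode}).

Let $\rho^{\sigma^1}=\rho$. Theorem \ref{T:value} gives $\inf_{\pi^2}J(i,\sigma^1,\pi^2)=\rho$, so $\sigma^1$ is optimal. By Theorem \ref{T:eigen},
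\begin{equation}\label{rigid}
f\ge0,\quad H^{\sigma^1}f\le\rho f\quad\Longrightarrow\quad H^{\sigma^1}f=\rho f .
\end{equation}
Taking $f=\psi$ shows that $\sigma^1$ is a maximizing selector. Fix $\sigma^2\in\Pi^s_2$, so that $d\ge0$. Let $\tilde E_i$ and $\zeta$ denote the expectation and explosion time of the twisted chain, and suppose that it explodes.

The function $w=V/\psi\ge1$ satisfies $\tilde Qw+dw\le Cw$. Dynkin's formula up to $t\wedge\tau_n$ and monotone convergence give
\[
\tilde E_i\exp\int_0^{t\wedge\zeta}d(\xi_s)\,ds\le e^{Ct}w(i).
\]
Thus $\int_0^\zeta d(\xi_s)\,ds<\infty$ almost surely on $\{\zeta<\infty\}$. Consequently
\[
h(i)=\tilde E_i\exp\Big(-\int_0^\zeta(1+d(\xi_s))\,ds\Big)
\]
is not identically zero. Conditioning on the first jump gives $\tilde Qh=(1+d)h$. Rescale $h$ so that $\sup h=1$, and put
\[
f=\psi\min\{1,\,2(1-h)\}\ge0.
\]
Where $h\le1/2$, (H2) gives $H^{\sigma^1}f\le H^{\sigma^1}\psi=\rho f$. On the nonempty set where $h>1/2$, (H2) and (\ref{twist}) give
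\[
(H^{\sigma^1}-\rho)f\le2\psi\,(\tilde Q+d)(1-h)=2\psi\,\big(d-(1+2d)h\big)<0 .
\]
This contradicts (\ref{rigid}).
\end{proof}

We turn to Markov strategies. Their \emph{discrepancies} are
\begin{align*}
r^1(t,i)&=\rho\psi(i)-\inf_\nu\cL^{\pi^1(t,i),\nu}\psi(i),\\
r^2(t,i)&=\sup_\mu\cL^{\mu,\pi^2(t,i)}\psi(i)-\rho\psi(i).
\end{align*}
They are nonnegative by (\ref{HJI}), and bounded in $t$ for each $i$.

\begin{thm}\label{T:markov}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] $\pi^2\in\Pi^m_2$ is optimal if and only if
\[
\lim_{T\to\infty}\frac1T\int_0^Tr^2(t,j)\,dt=0\quad\text{for every }j\in S.
\]
\item[(ii)] $\pi^1\in\Pi^m_1$ is optimal if and only if
\[
\liminf_{T\to\infty}\frac1T\int_0^T\sum_{j\in F}r^1(t,j)\,dt=0\quad\text{for every finite }F\subset S.
\]
\item[(iii)] Mini-max selectors exist, and they are exactly the stationary saddle points.
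\end{enumerate}
\end{thm}

\begin{proof}
Since $\psi/U\to0$, the series $\sum_j\psi(j)q(j|i,a,b)$ converges uniformly in $(a,b)$. So $\cL^{a,b}\psi(i)$ is continuous, and maximizing selectors exist. Thus (iii) follows from (i) and (ii).

\emph{Step 1: sufficiency.} Put $W=V^sU^{1-s}$ with $s<1$ close to $1$. Then $W/V$ is norm-like, and (\ref{amgm}) gives $(\cL-\rho)W\le C_WI_K$ for some $C_W>0$. Let $C_0=C_W/\min_K\psi$ and $\eps\in(0,1)$.

For (i), choose $N\ge1$ with $\psi+W\le NV$ on $K$, and put
\[
f=\min\{\psi+\eps W,\ NV\}\ge\eps .
\]
The set $F=\{\psi+\eps W\le NV\}$ is finite and contains $K$. Use (H2) to compare $f$ with $\psi+\eps W$ on $F$ and with $NV$ off $F$. Whatever player 1 does, we get
\[
\cL_tf\le\Big(\rho+C_0\eps+\sum_{j\in F}\frac{r^2(t,j)}{\psi(j)}\Big)f .
\]
Lemma \ref{L:dynkin}(i) gives $J(i,\pi^1,\pi^2)\le\rho+C_0\eps$ for all $\pi^1\in\Pi^1$.

For (ii), fix $i$ and put $g=(\psi-\eps W)^+$. Its support $F$ is finite, and $g\ge\psi/2$ on $K\cup\{i\}$ for small $\eps$. Whatever player 2 does, (H2) gives
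\[
\cL_tg\ge\Big(\rho-2C_0\eps-\sum_{j\in F}\frac{r^1(t,j)}{g(j)}\Big)g .
\]
Since $g$ is bounded, Lemma \ref{L:dynkin}(ii) gives $J(i,\pi^1,\pi^2)\ge\rho-2C_0\eps$ for all $\pi^2\in\Pi^2$. In both cases let $\eps\to0$.

\emph{Step 2: the weight of a single state.} Fix $i$ and a pair of strategies. Put $m_t(f)=e^{-\rho t}E_i^{\pi^1,\pi^2}[Y_tf(\xi_t)]$ and
\[
P(t)=m_t(\psi),\qquad R(t)=e^{-\delta t}\psi(i)+\delta\int_0^te^{-\delta(t-s)}P(s)\,ds.
\]
Suppose that $P$ is monotone. We claim that there are $L$ and constants $\eps_j>0$, $j\in S$, such that
\begin{equation}\label{weight}
t\ge L,\quad R(t)\le2P(t)\quad\Longrightarrow\quad m_t(I_j)\ge\eps_jP(t).
\end{equation}
By (\ref{drift}) and Lemma \ref{L:dynkin}(i),
\begin{equation}\label{renewal}
P(t)\le m_t(V)\le e^{-2\delta t}V(i)+C\int_0^te^{-2\delta(t-s)}m_s(I_K)\,ds,
\end{equation}
and $m_s(I_K)\le P(s)/\min_K\psi$. Let $0<h<1$ and $t\ge L\ge2$. We split the right side of (\ref{renewal}) into three parts; the constant $C'$ below does not depend on $h$, $L$ or $t$.
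\begin{itemize}
\item The first term and the integral over $[0,t-L]$ together are at most $C'e^{-\delta L}R(t)$.
\item The integral over $[t-h,t]$ contributes at most $C'h\max\{P(t),R(t)\}$. This is clear if $P$ is nondecreasing. If $P$ is nonincreasing, use $P(t-1)\le\int_{t-2}^{t-1}P(s)\,ds\le e^{2\delta}R(t)/\delta$.
\item The integral over $[t-L,t-h]$ contributes at most $C_{j,h,L}\,m_t(I_j)$. Indeed, take $z$ from Lemma \ref{L:ladder}(iii) with $F_0=K$. Lemma \ref{L:dynkin}(ii) gives $m_{s+u}(I_j)\ge m_s(z(u))$ for $0<u\le1$, and $z(u)>0$ on $K\cup\{j\}$. Apply this on $\lceil L\rceil$ equal subintervals of $[s,t]$.
\end{itemize}
For large $L$ and small $h$ we obtain $P(t)\le\frac14\max\{P(t),R(t)\}+C_{j,h,L}\,m_t(I_j)$, which proves (\ref{weight}).

\emph{Step 3: necessity in} (i). Let $\pi^1\in\Pi^m_1$ attain the supremum in the definition of $r^2$. Then $(\cL_t-\rho)\psi=r^2(t,\cdot)\ge r^2(t,j)I_j$. Lemma \ref{L:dynkin}(ii) applies by Assumption \ref{A3}. It shows that $P$ is nondecreasing, with $\dot P\ge r^2(t,j)m_t(I_j)$ a.e. Hence $R\le P$, and (\ref{weight}) gives, for $T\ge L$,
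\[
m_T(1)\ge\eps_jP(T)\ge\eps_jP(L)\exp\Big(\eps_j\int_L^Tr^2(t,j)\,dt\Big).
\]
If the limit in (i) fails at $j$, then $J(i,\pi^1,\pi^2)>\rho$, and $\pi^2$ is not optimal.

\emph{Step 4: necessity in} (ii). Suppose the lower limit is positive for some $F$, and put $r(t)=\sum_{j\in F}r^1(t,j)$. Let $\pi^2\in\Pi^m_2$ attain the infimum in the definition of $r^1$. By Lemma \ref{L:dynkin}(i), $P$ is nonincreasing, with $\dot P\le-\sum_{j\in F}r^1(t,j)m_t(I_j)$ a.e. Hence $R\ge P$ and $\dot R=\delta(P-R)\le0$.

For a.e.\ $t\ge L$ there are two possibilities. If $R\le2P$, then $\dot P/P\le-r(t)\min_{j\in F}\eps_j$. If $R>2P$, then $\dot R/R\le-\delta/2$. Since $r$ is bounded, there is $\eps>0$ such that the nonincreasing function $\ln(PR)$ has derivative at most $-\eps r(t)$ a.e.\ on $[L,\infty)$. Therefore
\[
P(T)^2\le P(T)R(T)\le P(L)R(L)\exp\Big(-\eps\int_L^Tr(t)\,dt\Big).
\]
So $P$ decays exponentially, and by (\ref{renewal}) so does $m_T(1)\le m_T(V)$. Thus $J(i,\pi^1,\pi^2)<\rho$, and $\pi^1$ is not optimal.
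\end{proof}

Our last theorem gives the exact asymptotics of the finite-horizon values.

\begin{thm}\label{T:finite}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For $0\le g\in L^\infty_V$ the value
\[
u(T,i)=\inf_{\pi^2}\sup_{\pi^1}E_i^{\pi^1,\pi^2}[Y_Tg(\xi_T)]=\sup_{\pi^1}\inf_{\pi^2}E_i^{\pi^1,\pi^2}[Y_Tg(\xi_T)]
\]
exists. There are $C_*,\eta>0$, independent of $g$, and a number $\Lambda(g)$, positive unless $g\equiv0$, such that
\[
\|e^{-\rho T}u(T,\cdot)-\Lambda(g)\psi\|_V\le C_*e^{-\eta T}\|g\|_V,\qquad T\ge0 .
\]
\end{thm}

\begin{proof}
By homogeneity we may assume $g\le V$.

\emph{Step 1: the value.} We use the following comparison principle. If $\dot\varphi_1\le H\varphi_1$ and $\dot\varphi_2\ge H\varphi_2$ on $D_n$, and $\varphi_1\le\varphi_2$ initially and off $D_n$, then $\varphi_1\le\varphi_2$. Indeed, by (H1) and (H2), the upper right derivative of $\max_{D_n}(\varphi_1-\varphi_2)^+$ is at most a constant times this maximum, and Gronwall's lemma applies.

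Let $u_n$ solve the finite Lipschitz system $\dot u_n=Hu_n$ on $D_n$, with $u_n=0$ off $D_n$ and $u_n(0)=gI_{D_n}$. By comparison, $0\le u_n\le u_{n+1}\le e^{(\alpha+C)t}V$. Let $u=\lim u_n$. By (H1), $Hu_n(t,i)-Hu(t,i)$ is at most a constant, depending on $i$, times $(u-u_n)(t,i)$. With (H3) this gives $Hu_n\to Hu$. By bounded convergence, $u(t)=g+\int_0^tHu(s)\,ds$.

Let player 2 use at time $t$ a minimizer in $Hu(T-t)$. By Lemma \ref{L:dynkin}(i), the payoff is at most $u(T,i)$. Let player 1 use at time $t$ a maximizer in $Hu_n(T-t)$, as in (H4). By Lemma \ref{L:dynkin}(ii), the payoff is at least $u_n(T,i)$. So $u$ is the value.

\emph{Step 2: barriers.} From here on $n$ is large and no constant depends on $n$. Put $v(t)=e^{-\rho_nt}u_n(t)$. For some $C_1>0$,
\[
(\cL-\rho_n)V\le-\delta V+CI_K,\qquad CI_K\le\delta C_1\psi_n .
\]
Suppose $w(s)\le0$ off $D_n$, $y(s)$ is a nondecreasing scalar function with $y(0)=0$, and
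\[
\dot w\le(\cL-\rho_n)w+\dot y\,\psi_n .
\]
Let $x\ge0$. By (H1), $(x+y)\psi_n-w$ is a supersolution of $\dot v=(H-\rho_n)v$ on $D_n$, and $(x-y)\psi_n+w$ is a subsolution as long as $y\le x$. The choice $w=-\gamma e^{-\delta s}V$, $y=C_1\gamma(1-e^{-\delta s})$ with $\gamma\ge0$ gives
\begin{equation}\label{B}
\begin{aligned}
v(t)\ge x\psi_n-\gamma V&\ \Longrightarrow\ v(t+s)\ge(x-C_1\gamma)^+\psi_n-\gamma e^{-\delta s}V,\\
v(t)\le x\psi_n+\gamma V&\ \Longrightarrow\ v(t+s)\le(x+C_1\gamma)\psi_n+\gamma e^{-\delta s}V.
\end{aligned}
\end{equation}
If $x<C_1\gamma$, the first line holds simply because $v\ge0$.

Fix $j$, and take $M$ and $z$ from Lemma \ref{L:ladder} with $F_0=K$. Choose $L>0$ with $4C_1e^{-\delta L}\le1$. Next choose $\eps\in(0,1)$ so small that the solution of
\[
\dot k=-Mk-2\eps C,\qquad k(0)=\tfrac12\min_Kz(1),
\]
is nonnegative on $[0,L]$. Finally choose $\theta>0$ with $\theta e^C\le\eps$ and $4C_1\theta\le\eps$. We claim that, for $\omega>0$, $s\ge L+1$ and $\gamma_s=2\eps\omega e^{-\delta(s-1)}$,
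\begin{equation}\label{G}
\begin{aligned}
v(t)\ge x\psi_n+\omega(\tfrac12I_j-\theta V)&\ \Longrightarrow\ v(t+s)\ge(x+\tfrac12\eps\omega)\psi_n-\gamma_sV,\\
v(t)\le x\psi_n-\omega(\tfrac12I_j-\theta V)&\ \Longrightarrow\ v(t+s)\le(x-\tfrac12\eps\omega)\psi_n+\gamma_sV,
\end{aligned}
\end{equation}
where $x\ge0$ in the first line and $x\ge\omega$ in the second.

For the first line, use $y=0$ and $w=\omega(\frac12z(s)-\theta e^{Cs}V)$ for one unit of time. Since $\psi_n\le V$, this gives
\[
v(t+1)\ge(x+\eps\omega)\psi_n+\omega\big(k(0)I_K-2\eps V\big).
\]
Then use $y=0$ and $w=\omega(k(s)I_K-2\eps e^{-\delta s}V)$ for time $L$. This choice is allowed because $(\cL-\rho_n)I_K\ge-MI_K$, and it gives
\[
v(t+1+L)\ge(x+\eps\omega)\psi_n-2\eps\omega e^{-\delta L}V.
\]
Now apply (\ref{B}). The second line follows from the supersolutions built on the same two functions $w$.

\emph{Step 3: contraction.} Take $j=0$. Choose $T_0\ge L+1$ with $e^{-\delta T_0}\le\frac12$ and $2\eps e^{-\delta(T_0-1)}\le\theta/2$. Suppose that, for some $x\ge0$ and $\omega>0$,
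\begin{equation}\label{I}
x\psi_n-\theta\omega V\le v(t)\le(x+\omega)\psi_n+\theta\omega V .
\end{equation}
Recall that $\psi_n(0)=1$. If $v(t,0)\ge x+\omega/2$, apply (\ref{G}) to the lower bound and (\ref{B}) to the upper bound, and set $x'=x+\eps\omega/2$. Otherwise apply (\ref{B}) to the lower bound and (\ref{G}) to the upper bound, and set $x'=(x-\eps\omega/4)^+$. In both cases (\ref{I}) holds at time $t+T_0$ with $x'$ and $\omega'=(1-\eps/4)\omega$, and $|x'-x|\le\omega$.

By (\ref{B}), $0\le v(t)\le C_1\psi_n+e^{-\delta t}V$. So (\ref{I}) holds at some fixed time with $x=0$ and $\omega=C_1$. We iterate, using (\ref{B}) at intermediate times. This yields a bounded sequence $\{\Lambda_n\}$ and constants $C_*,\eta>0$, independent of $g$, with
\[
|e^{-\rho_nT}u_n(T)-\Lambda_n\psi_n|\le C_*e^{-\eta T}V,\qquad T\ge0 .
\]
Letting $n\to\infty$ along a subsequence gives the estimate. If $g(j)>0$, use the first line of (\ref{G}) for this $j$, with $t=x=0$ and $\omega=2g(j)$. It gives $\Lambda_n\ge\eps g(j)$ for large $n$, and so $\Lambda(g)>0$.
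\end{proof}

\section{Examples}

The first example has nearest-neighbour jumps and a cost of either sign, so it is not covered by \cite{GGPP}.

\begin{example}\label{E1}
Consider a population with immigration, in which the players choose actions from fixed compact sets $A$ and $B$. The only jumps and the cost are
\begin{gather*}
q(i+1|i,a,b)=\hat\lambda(a,b)\,i+1,\qquad q(i-1|i,a,b)=\hat\mu(a,b)\,i,\\
c(i,a,b)=\hat p(a,b)\,i+\hat c(a,b).
\end{gather*}
The coefficients are continuous, $\hat\lambda\ge0$ and $\hat\mu>0$.
\end{example}

\begin{proposition}
Suppose that, for some $x\ge1$,
\begin{equation}\label{pop}
\max_{a,b}\big[\hat\lambda(a,b)(x-1)-\hat\mu(a,b)(1-x^{-1})+\hat p(a,b)\big]<0 .
\end{equation}
Then Example \ref{E1} satisfies Assumptions \ref{A1}, \ref{A2} and \ref{A3}.
\end{proposition}

\begin{proof}
The chain is irreducible, and it is non-explosive because the birth rates grow at most linearly. Put $V(i)=x^i$. Then $\cL^{a,b}V(i)/V(i)$ equals $i$ times the bracket in (\ref{pop}) plus a bounded term. So (\ref{drift}) holds for any $\alpha$, with suitable $K$ and $C$. Condition (\ref{pop}) persists for some $y>x$, and we take $U(i)=y^i$.
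\end{proof}

If $\hat p<0$, then (\ref{pop}) holds with $x=1$ for all birth and death rates. The population may then be transient under every stationary pair.

The second example shows that the non-explosion condition in Theorem \ref{T:stat} and Assumption \ref{A3} in Theorem \ref{T:markov} cannot be omitted.

\begin{example}\label{E2}
Player 2 has one action at each state, and the cost rate is $c(i)=i2^i$. At state $0$ player 1 has one action, and $q(j|0)=3^{-j}$ for $j\ge1$. At $i\ge1$ player 1 chooses between $\mathsf g$ (go on) and $\mathsf s$ (stop). The only jumps are
\[
q(i+1|i,\mathsf g)=c(i),\qquad q(0|i,\mathsf g)=2c(i),\qquad q(0|i,\mathsf s)=c(i)+i .
\]
\end{example}

\begin{proposition}
Example \ref{E2} satisfies Assumptions 2.1, 2.2(b) and 2.3 of \cite{GGPP}, and hence Assumptions \ref{A1} and \ref{A2} of this article. For every positive solution of $Hf=\lambda f$ with $\lambda\ge0$, the only maximizing selector is ``always $\mathsf g$''. From state $0$ this strategy earns at most $1/2$, whereas ``always $\mathsf s$'' earns at least $3/4$. The game has no stationary saddle point.
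\end{proposition}

\begin{proof}
For $i\ge1$,
\begin{align*}
\cL^{\mathsf g}f(i)&=c(i)\,[f(i+1)+2f(0)-2f(i)],\\
\cL^{\mathsf s}f(i)&=i\,[(2^i+1)f(0)-f(i)].
\end{align*}

\emph{The assumptions.} The action sets are finite. State $0$ jumps to every other state, and every other state jumps to $0$. This gives irreducibility and \cite[Assumption 2.3]{GGPP}.

For $\tilde V(i)=(5/2)^i$ we have $Q^{\mathsf s}\tilde V(i)\le0$ and $Q^{\mathsf g}\tilde V(i)=c(i)(2-\tilde V(i)/2)$ when $i\ge1$, and $Q\tilde V(0)<\infty$. So $Q\tilde V$ is bounded above. The total jump rate at $i\ge1$ is at most $3i2^i=O(\tilde V(i))$. These two facts give \cite[Assumption 2.1]{GGPP}, and hence non-explosion.

Let $V(0)=1$ and $V(i)=2^{i+1}+3$ for $i\ge1$. Then $\cL V(0)<\infty$, and for $i\ge1$
\[
\cL^{\mathsf g}V(i)=-i2^i,\qquad \cL^{\mathsf s}V(i)=-i(2^i+2).
\]
Both are at most $-\frac i4V(i)$. Thus $QV\le CI_0-\ell V$ with $\ell(i)=c(i)+i/4$, and $\ell-c$ is norm-like. This is \cite[Assumption 2.2(b)]{GGPP}.

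\emph{The selector.} Let $Hf=\lambda f$ with $f>0$, $f(0)=1$ and $\lambda\ge0$. Put $s_i=i(2^i+1)/(i+\lambda)$ for $i\ge1$. The inequality $\cL^{\mathsf s}f(i)\le\lambda f(i)$ says that $f(i)\ge s_i$, with equality exactly when $\mathsf s$ attains the maximum. Since $i/(i+\lambda)$ is nondecreasing in $i$, we have $s_{i+1}\ge2s_i-i/(i+\lambda)$. The inequality $\cL^{\mathsf g}f(i)\le\lambda f(i)$ now gives
\begin{align*}
\Big(2+\frac{\lambda}{c(i)}\Big)f(i)&\ge s_{i+1}+2\ge2s_i+\frac{i+2\lambda}{i+\lambda}\\
&>2s_i+\frac{\lambda(1+2^{-i})}{i+\lambda}=\Big(2+\frac{\lambda}{c(i)}\Big)s_i .
\end{align*}
So $f(i)>s_i$, and $\mathsf g$ is the unique maximizer at every $i\ge1$.

\emph{The payoffs.} Let $f_1(0)=1$ and $f_1(i)=2$ for $i\ge1$. Under ``always $\mathsf g$'', the operator sends $f_1$ to $\frac12I_0\le\frac12f_1$. By Lemma \ref{L:dynkin}(i), this strategy earns at most $1/2$.

Let $f_2(i)=(2^i+1)/2$ for $0\le i\le N$, and $f_2(i)=0$ for $i>N$. Then $\cL^{\mathsf s}f_2(i)\ge f_2(i)$ for $i\ge1$, while $f_2(0)=1$ and
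\[
\cL f_2(0)=\frac12\sum_{j=1}^N\frac{2^j+1}{3^j}-\frac12\ \longrightarrow\ \frac34\qquad(N\to\infty).
\]
By Lemma \ref{L:dynkin}(ii), ``always $\mathsf s$'' earns at least $3/4$ from state $0$. Hence $\rho\ge3/4$, and the only maximizing selector of (\ref{HJI}) is not optimal. By Theorem \ref{T:stat}(ii), player 1 has no optimal stationary strategy.
\end{proof}

In this example $\psi$ is unbounded. Under ``always $\mathsf g$'', on the other hand, the expected value of $Y$ at the hitting time of $0$ is at most $2$. So the step of \cite{GGPP} that fails is the stochastic representation of $\psi$ under a maximizing selector \cite[Lemma 2.3(ii)]{GGPP}. Theorem \ref{T:value} still provides a Markov saddle point.

\end{document}
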